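# Visco-resolvent algorithms that read finitely many coordinates, and the limits of such methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strongly convergent algorithms for a common zero and fixed point problem use infinitely many coordinates at every step. We determine what deterministic methods can achieve in a separable Hilbert space if they read only finitely many linear functionals of operator values before each output. A Galerkin visco-resolvent algorithm converges strongly to the minimum norm solution whenever this solution and its image under the single-valued operator lie in a prescribed σ-compact set. Conversely, take any such method that solves all well-posed quadratic problems. Every point of the domain outside some σ-compact set is the unique solution of a quadratic problem on which the method does at least as badly as the worst weakly convergent sequence. All problems on a closed convex set can be solved by one such method, strongly or even weakly, exactly when the set is boundedly compact. We give applications to equilibrium problems and operator splitting.

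*Keywords:* Monotone operator, nonexpansive mapping, resolvent, minimum norm solution, Galerkin method, solvability complexity index.
*2020 MSC:* 47H09, 47J25, 65J15, 65J20, 68Q17.

## 1. Introduction

Throughout, $H$ is a separable infinite-dimensional real Hilbert space and $C\subset H$ is nonempty, closed and convex. A *problem on $C$* consists of a nonexpansive mapping $S:C\to C$, an $\alpha$-inverse strongly monotone mapping $A:C\to H$, and a maximal monotone operator $B$ with $\operatorname{dom}B\subset C$, such that
$$\Omega:=F(S)\cap(A+B)^{-1}0\neq\emptyset. \tag{1.1}$$
The task is to approximate a point of $\Omega$, preferably the one of least norm. This covers many variational inequalities, convex programs and equilibrium problems.

The classical iterations may converge only weakly [8]. Browder [7] and Halpern [9] obtained strong convergence by adding an anchor, Moudafi [13] replaced the anchor by a contraction, and Takahashi et al. [18] treated (1.1). Li, Kang and Zhu [12] introduced the visco-resolvent net
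$$x_t=J^B_\lambda\big(t\gamma f(x_t)+(1-t)Sx_t-\lambda ASx_t\big) \tag{1.2}$$
and an explicit counterpart, where $f:C\to H$ is a $\rho$-contraction and $0\le\gamma\rho<1$. Both converge strongly to $\tilde x=P_\Omega(\gamma f(\tilde x))$. For $f=0$ this is the minimum norm solution.

**Remark 1.1.** Strong convergence improves on weak convergence only in infinite dimensions, where a computation sees just finitely many coordinates of each operator value. The usual inexact algorithms assume a bound on the norm of the neglected part, and the coordinates supply no such bound. We ask whether strong convergence can be achieved without it.

**Remark 1.2.** Regularization can be coupled with discretization when approximation errors are known; see [1, 16]. Seidman [17] showed that least squares projection can diverge, and Bakushinskii [2] showed that regularization of noisy data needs the noise level. Neither result excludes an adaptive method with exact data. Ben-Artzi et al. [4] proved that general invertible infinite linear systems need two successive limits, but they do not assume monotonicity. Neumann [15] classified nonexpansive fixed point problems when values are given with certified norm error. We know of no earlier answer to the question in Remark 1.1.

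Fix an orthonormal basis $(e_j)$. Let $P_N$ project onto the span of $e_1,\dots,e_N$, and put $Q_N=I-P_N$. Fix $\lambda\in(0,\alpha]$ and write $J=J^B_\lambda$, $g=\gamma f$, $\kappa=\gamma\rho$. For $t\in(0,\frac12]$ define $W_{t,N}:C\to C$ by
$$u=P_CP_NSx,\quad v=P_N\big(tg(x)+(1-t)u-\lambda Au\big),\quad p=Jv,\quad W_{t,N}x=P_CP_Np. \tag{1.3}$$
This reads $3N$ coordinates of values of $S$, $A$ and $J$. If $P_NC\subset C$, the projection $P_C$ can be omitted. We consider the two algorithms
$$x_n=W_{\alpha_n,N_n}x_n \tag{1.4}$$
and
$$x_{n+1}=\beta_nx_n+(1-\beta_n)W_{\alpha_n,N_n}x_n. \tag{1.5}$$

Given a σ-compact set $K$, the dimensions $N_n$ can be fixed so that both converge strongly whenever $\tilde x,A\tilde x\in K$. This part follows familiar lines.

Our main result, Theorem 3.3, is a converse for every deterministic method that uses finitely many linear measurements per output and solves the well-posed quadratic problems. For $C=H$, every point outside a σ-compact set is the unique solution of a positive definite linear system on which the outputs are unbounded. Corollary 3.5 then shows that all problems on $C$ can be solved only when weak and strong convergence already coincide in $C$. Otherwise even weak convergence cannot be guaranteed.

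The lower bounds are adversary arguments in the tradition of [4, 14]. The countable tree in Theorem 3.3 adapts an idea from locking sequences [6] and Kechris's game for σ-compactness [10].

## 2. Preliminaries

A mapping $A$ is *$\alpha$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$, where $\alpha>0$. We write $J^B_\lambda=(I+\lambda B)^{-1}$ for the resolvent, $N_C$ for the normal cone, and $\rightharpoonup$ for weak convergence.

The following facts are in [3]. Resolvents are firmly nonexpansive, and $(A+B)^{-1}0=F(J^B_\lambda(I-\lambda A))$. If $B^{-1}0\ne\emptyset$, then $J^B_\lambda x\to P_{B^{-1}0}x$ as $\lambda\to\infty$. Every monotone set has a maximal monotone extension, and maximal monotone graphs are sequentially closed in the weak × strong topology.

**Lemma 2.1** ([3]). *If $A$ is $\alpha$-inverse strongly monotone and $\mu>0$, then*
$$\|(I-\mu A)x-(I-\mu A)y\|^2\le\|x-y\|^2-\mu(2\alpha-\mu)\|Ax-Ay\|^2 .$$

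Taking $\mu=\lambda/(1-t)$ shows that $W_{t,N}$ is a contraction with constant $1-(1-\kappa)t$. Hence (1.4) is well defined.

**Lemma 2.2** ([3]). *If $S:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

**Lemma 2.3** ([19]). *Let $s_n\ge0$ satisfy $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

**Lemma 2.4** ([11]; see also [3]). *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same constant.*

**Definition 2.5.** A *measurement* of a mapping $T$ chooses $x$ in its domain and any $v\in H$, and returns the exact number $\langle Tx,v\rangle$. A *finite method* produces outputs $y_1,y_2,\dots\in H$ and makes finitely many measurements before each output. Its choices and outputs are arbitrary deterministic functions of the earlier answers. For (1.1), it knows $C$ and $\alpha$ and may measure $S$, $A$ and every resolvent of $B$.

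No continuity or computability is required. Algorithm (1.5) is a finite method. So is (1.4), if $x_n$ is approximated within $1/n$ by Banach iteration.

We call $C$ *boundedly compact* if its bounded subsets are relatively compact. For $z\in C$ put
$$\omega_C(z)=\sup\Big\{\limsup_j\|z_j-z\|:\ z_j\in C,\ z_j\rightharpoonup z\Big\}\in[0,\infty].$$
For example, $\omega_H\equiv\infty$, and $\omega_C(z)^2=1-\|z\|^2$ on the unit ball. For $C=\{z\in L^2(0,1):0\le z\le1\}$, we have $\omega_C(z)^2=\int z(1-z)$.

**Lemma 2.6.** *If $C$ is boundedly compact, then*

(a) *$\sup_{p\in C}\|Q_Np\|/(1+\|p\|)\to0$.*

*If $C$ is not boundedly compact, then*

(b) *no σ-compact set contains $\{z\in C:\omega_C(z)>0\}$;*

(c) *there are $c_0\in C$ and $\delta\in(0,1]$ such that every finite-dimensional subspace $V$ admits $\zeta\in V^\perp$ with $\|\zeta\|=\delta$ and $c_0+\zeta\in C$.*

*Proof.* (a) Fix $c\in C$. Each $p\in C$ equals $c+s(p'-c)$, where $s=\max\{1,\|p-c\|\}$ and $p'$ lies in the compact set $\{x\in C:\|x-c\|\le1\}$. On this set $Q_N\to0$ uniformly.

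(b) Choose $a_j\in C$ with $a_j\rightharpoonup a$ and $\|a_j-a\|\ge3\delta$, where $0<\delta\le1$. Then $\omega_C>0$ on $C'=(a+C)/2$. If countably many compact sets covered $C'$, Baire's theorem would give a point with a compact neighbourhood in $C'$. A homothety centred there maps any given bounded subset of $C'$ into that neighbourhood. Thus $C'$, and hence $C$, would be boundedly compact.

(c) Put $b=\sum_{i\ge1}2^{-i}a_i$ and $c_0=(a+b)/2$. The vectors $P_V(a-a_j)$ tend to zero and lie in the finite-dimensional span of the vectors $P_V(a_i-a_1)$. Hence, for some $m$,
$$P_V(a-a_j)=\sum_{i\le m}t_{ij}P_Va_i,\qquad \sum_{i\le m}t_{ij}=0,\qquad \lim_jt_{ij}=0 .$$
Then $\zeta=\frac12(a_j-a+\sum_it_{ij}a_i)$ is orthogonal to $V$. For large $j$ we have $\|\zeta\|\ge\delta$ and $b+\sum_it_{ij}a_i\in C$, so $c_0+\zeta\in C$. Shrink $\zeta$ to norm $\delta$. ∎

For $z\in\Omega$ define the discretization error
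$$\varepsilon_N(z)=\min\big\{\|Q_Nz\|^2+\|Q_NAz\|^2,\ \theta_N\big\},\qquad \theta_N=\sup_{v\in H}\frac{\|Q_NJv\|}{1+\|v\|}.$$
It always tends to zero.

**Lemma 2.7.** *Let $z\in\Omega$. In the notation of (1.3), put $x^+=W_{t,N}x$ and*
$$\Delta=\|Sx-u\|^2+\|Au-Az\|^2+\|u-p\|^2+\|p-x^+\|^2+\|Q_N(p-z)\|^2 .$$

(a) *There are $c,M>0$, independent of $x,t,N$, such that*
$$\begin{aligned}(1+(2-\kappa)t)\|x^+-z\|^2+c\Delta\le{}&(1+\kappa t)\|x-z\|^2+2t\langle g(z)-z,x^+-z\rangle\\&+M(t^2+\varepsilon_N(z))(1+\|x-z\|^2).\end{aligned} \tag{2.1}$$

(b) *If, along a sequence, $t\to0$, $N\to\infty$, $\Delta\to0$, $x^+-x\to0$ and $x\rightharpoonup w$, then $w\in\Omega$.*

*Proof.* (a) Write
$$\tau=\|Q_Nz\|,\quad q=\|Q_N(p-z)\|,\quad h=g(x)-u,\quad r=(I-\lambda A)u-(I-\lambda A)z,$$
and $m=1+\|x-z\|$. The constant $M$ may increase from line to line. The vectors $u,v,p,h,x^+$ have norm at most $Mm$.

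For $y\in C$ we have
$$\|P_Ny-z\|^2=\|y-z\|^2-\|Q_N(y-z)\|^2+\tau^2,\qquad \|y-P_CP_Ny\|\le\|Q_N(y-z)\|+\tau.$$
Therefore
$$\|P_CP_Ny-z\|^2\le\|y-z\|^2-\tfrac12\|y-P_CP_Ny\|^2+2\tau^2. \tag{2.2}$$
Lemma 2.1 gives
$$\|r\|^2\le\|u-z\|^2-\lambda^2\|Au-Az\|^2. \tag{2.3}$$
Next, $z=J(z-\lambda Az)$ and
$$v-(z-\lambda Az)=P_N(r+th)-Q_N(z-\lambda Az). \tag{2.4}$$
Apply firm nonexpansiveness of $J$ and expand $2\langle r,P_N(p-z)\rangle$ into squares. This gives
$$\begin{aligned}\|p-z\|^2\le{}&\|r\|^2-q^2-\|r-P_N(p-z)\|^2\\&+2t\langle h,P_N(p-z)\rangle+2(\tau+\lambda\|Q_NAz\|)q.\end{aligned} \tag{2.5}$$

By Young's inequality, the quantity $4\tau^2+2(\tau+\lambda\|Q_NAz\|)q-\frac12q^2$ is at most $M(\tau^2+\|Q_NAz\|^2)$. It is also at most $M\theta_Nm$, because $p$ and $z$ are values of $J$ and so $\tau,q\le M\theta_Nm$. Moreover,
$$u-p=[r-P_N(p-z)]+\lambda(Au-Az)-Q_N(p-z). \tag{2.6}$$
Combining (2.3), (2.5), (2.6), and (2.2) for $y=Sx$ and $y=p$, we obtain for some $c>0$
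$$\|x^+-z\|^2+2c\Delta\le\|x-z\|^2+2t\langle h,P_N(p-z)\rangle+M\varepsilon_N(z)m .$$

Both $P_N(p-z)$ and $u-z$ are within $2\sqrt\Delta$ of $x^+-z$. Hence
$$\langle h,P_N(p-z)\rangle\le\kappa\|x-z\|\|x^+-z\|+\langle g(z)-z,x^+-z\rangle-\|x^+-z\|^2+Mm\sqrt\Delta .$$
Young's inequality, applied to the first and last terms, gives (2.1).

(b) The points $u,p,Sx$ differ from $x$ by $o(1)$, so $Sw=w$ by Lemma 2.2. Since $Au\to Az$ and $u\rightharpoonup w$,
$$\alpha\|Au-Aw\|^2\le\langle Au-Aw,u-w\rangle\to0 .$$
Thus $Aw=Az$. By (2.4) and (2.6), the elements $(v-p)/\lambda\in Bp$ converge strongly to $-Az$. Therefore $-Aw\in Bw$. ∎

## 3. Main results

We first prove convergence and then the lower bounds. In this section $\alpha_n\in(0,\frac12]$ and $\beta_n\in(0,1)$ are fixed and satisfy
$$\alpha_n\to0,\qquad \sum\alpha_n=\infty,\qquad 0<\liminf\beta_n\le\limsup\beta_n<1 .$$
The dimensions satisfy $N_n\to\infty$.

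**Theorem 3.1.** *Let $\{x_n\}$ be defined by (1.4) for a problem on $C$.*

(a) *If $\varepsilon_{N_n}(\tilde x)=o(\alpha_n)$, then $x_n\to\tilde x$.*

(b) *If $C$ is bounded, then every weak cluster point of $\{x_n\}$ lies in $\Omega$, with no further condition on $N_n$.*

*Proof.* Put $\eta_n=M(\alpha_n+\varepsilon_{N_n}(\tilde x)/\alpha_n)$. With $x^+=x=x_n$ and $z=\tilde x$, inequality (2.1) becomes
$$2(1-\kappa)\|x_n-\tilde x\|^2+\frac{c\Delta_n}{\alpha_n}\le2\langle g(\tilde x)-\tilde x,x_n-\tilde x\rangle+\eta_n(1+\|x_n-\tilde x\|^2). \tag{3.1}$$
In case (a), $\eta_n\to0$, so $\{x_n\}$ is bounded. In both cases $\alpha_n\eta_n\to0$, and hence $\Delta_n\to0$. Lemma 2.7(b) puts all weak cluster points in $\Omega$.

Since $\tilde x=P_\Omega g(\tilde x)$, it follows that $\limsup\langle g(\tilde x)-\tilde x,x_n-\tilde x\rangle\le0$. In case (a), (3.1) now gives $x_n\to\tilde x$. ∎

**Theorem 3.2.** *Let $x_0\in C$, and let $\{x_n\}$ be defined by (1.5) for a problem on $C$. Suppose that $\varepsilon_{N_n}(\tilde x)=o(\alpha_n)$, or that $S$ or $J$ is a contraction. Then $x_n\to\tilde x$.*

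*Proof.* Assume the first condition. Keep $\eta_n\to0$ as above, and set
$$\begin{gathered}s_n=\|x_n-\tilde x\|^2,\qquad \mu_n=\frac{(1-\beta_n)\alpha_n}{1+(2-\kappa)\alpha_n},\\ \delta_n=2\langle g(\tilde x)-\tilde x,x_n^+-\tilde x\rangle+\eta_n(1+s_n),\qquad \pi_n=(1-\beta_n)\big(\tfrac c2\Delta_n+\beta_n\|x_n^+-x_n\|^2\big).\end{gathered}$$
Expanding the convex combination in (1.5) and using (2.1), we get
$$s_{n+1}\le(1-2(1-\kappa)\mu_n)s_n+\mu_n(\delta_n-\pi_n/\mu_n).$$
For large $n$ we have $\delta_n\le(1-\kappa)s_n+M'$ with a constant $M'$. Thus $\{s_n\}$ and $\{\delta_n\}$ are bounded.

Suppose that $\delta_n-\pi_n/\mu_n\ge\epsilon>0$ along a subsequence. Then $\pi_n\le\mu_n\delta_n\to0$ along it. By Lemma 2.7(b), the weak cluster points of the corresponding $x_n^+$ lie in $\Omega$. This forces $\limsup\delta_n\le0$ along the subsequence, a contradiction. Lemma 2.3 gives $s_n\to0$.

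If $S$ or $J$ is a contraction, then the maps $W_{\alpha_n,N_n}$ have a common Lipschitz constant $q<1$, and $W_{\alpha_n,N_n}\tilde x\to\tilde x$. Hence
$$\|x_{n+1}-\tilde x\|\le\big(1-(1-\beta_n)(1-q)\big)\|x_n-\tilde x\|+o(1),$$
and Lemma 2.3 applies again. ∎

If $K$ is the union of compact sets $K_1\subset K_2\subset\cdots$, choose $N_n\ge n$ with
$$\sup_{x\in K_n}\|Q_{N_n}x\|\le\alpha_n. \tag{3.2}$$
Then both algorithms converge strongly whenever $\tilde x,A\tilde x\in K$.

For the converse, a *quadratic problem* $(L,a)$ on $C$ is given by
$$S=I,\qquad B=N_C,\qquad Ax=\alpha^{-1}L^*L(x-a),$$
where $a\in C$ and $L:H\to H$ is linear and injective with $\|L\|\le1$. Its only solution is $a$. It is *well posed* if $L$ is invertible. Only measurements of $A$ distinguish such problems.

**Theorem 3.3.** *Suppose that a finite method converges weakly to the solution of every well-posed quadratic problem on $C$. Then there is a σ-compact set $K$ with the following property. For every $z\in C\setminus K$ there is a quadratic problem $(L,z)$, with $L$ compact, on which the outputs satisfy*
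$$\limsup_{n\to\infty}\|y_n-z\|\ge\omega_C(z).$$
*In particular, they are unbounded if $C=H$.*

*Proof.* We build a countable tree of finite-dimensional data, independent of $z$. Every point outside a σ-compact set, with $\omega_C(z)>0$, will determine an infinite branch.

*Step 1: states.* A *state* $(V,L,c,\epsilon)$ consists of a finite-dimensional subspace $V$, an invertible linear map $L:V\to V$, a vector $c\in V$, and $\epsilon>0$ with $\|L\|+4\epsilon\le1$. We extend $L$ by zero on $V^\perp$.

A quadratic problem $(\tilde L,a)$ *realizes* the state if $\tilde L=L$ on $V$ and $P_V\tilde La=c$. In that case
$$\langle\tilde L^*\tilde L(x-a),v\rangle=\langle Lx-c,Lv\rangle\qquad(x,v\in V). \tag{3.3}$$
Thus all realizations give the same answers to measurements made within $V$. A point $z$ *fits* the state if
$$\|Lz-c\|<\epsilon\operatorname{dist}(z,V).$$
The only state of level one is $(\{0\},0,0,\frac14)$. Every $z\ne0$ fits it.

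*Step 2: successors.* Consider a state of level $k$. Put
$$\mu=(2\|L^{-1}\|+1/\epsilon)^{-1},\qquad \epsilon'=\mu/(2k)\le\epsilon/2,$$
where the inverse is taken on $V$. Choose the following parameters:

- a vector $\xi$ from a countable dense subset of the unit sphere of $V^\perp$;
- positive rationals $r<R$;
- a ball $U$ from a countable cover of $H$ by closed balls of diameter $1/k$.

Let $Z$ consist of the points $z\in C\cap U$ that satisfy $\|Lz-c\|<\epsilon\langle\xi,z\rangle$ and are weak limits of points $z_j\in C$ with $r<\|z_j-z\|\le R$. Put $E=V+\operatorname{span}\{\xi,e_1,\dots,e_k\}$.

For each integer $m\ge1/\epsilon$, choose a finite set $Z_m\subset Z$ such that $P_EZ_m$ is a $1/m$-net of $P_EZ$. Since $L$ and $P_E$ have finite rank, each $z_0\in Z_m$ admits $a\in C$ with
$$r<\|a-z_0\|\le R,\qquad \|P_E(a-z_0)\|\le1/m,\qquad \|La-c\|<\epsilon\langle\xi,a\rangle .$$
Fix one such $a$ and define
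$$\tilde Lx=Lx+\frac{\langle\xi,x\rangle}{\langle\xi,a\rangle}(c-La)+\epsilon(P_E-P_V)x+\frac1m(I-P_E)x .$$
Then $\|\tilde L-L\|\le2\epsilon$, $\tilde LE\subset E$, and $\tilde L=I/m$ on $E^\perp$.

Write $x\in E$ as $x_1+x_2$ with $x_1\in V$ and $x_2\perp V$. Then $\epsilon\|x_2\|\le\|\tilde Lx\|$ and $\|Lx_1\|\le\|\tilde Lx\|+\epsilon\|x_2\|\le2\|\tilde Lx\|$. Consequently
$$\|\tilde Lx\|\ge\mu\|x\|\qquad(x\in E). \tag{3.4}$$
So $(\tilde L,a)$ is a well-posed quadratic problem, and it realizes the state. Its outputs converge weakly to $a$. Hence there is $n\ge k$ with
$$\|y_n-z_0\|>r. \tag{3.5}$$

Carry out these runs for the finitely many $z_0\in Z_m$. Let $V_m$ be a finite-dimensional subspace containing $E$, all the points $a$, and all points and vectors used in measurements before the outputs (3.5). The range of $\tilde L-I/m$ lies in $E$, so $\tilde LV_m=V_m$. For each $z_0\in Z_m$, declare
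$$(V_m,L',c',\epsilon'),\qquad L'=\tilde LP_{V_m},\quad c'=\tilde La,$$
to be a successor state, of level $k+1$. It satisfies
$$L'=L\text{ on }V,\quad P_Vc'=c,\quad \|L'-L\|\le2\epsilon,\quad \|L'x\|\ge\mu\|P_kx\|\quad(x\in H). \tag{3.6}$$
The last inequality follows from (3.4), since $P_EL'=\tilde LP_E$.

The problem $(\tilde L,a)$ realizes this successor. By (3.3) and induction on the measurements, every other realization produces the same output $y_n$. Thus, on every realization,
$$\|y_n-z\|>r-1/k\qquad(z\in U). \tag{3.7}$$
Finally, if $z\in Z$ and we choose $z_0\in Z_m$ with $\|P_E(z-z_0)\|\le1/m$, then
$$\|L'z-c'\|\le\|P_E(z-a)\|+\frac{\|z-a\|}{m}\le\frac{R+3}{m}. \tag{3.8}$$

*Step 3: the exceptional set.* For each state, each choice of parameters and each integer $m_0\ge1/\epsilon$, consider
$$\{z\in U:\operatorname{dist}(z,V_m)\le m^{-1/2}\text{ for all }m\ge m_0\}.$$
This set is closed, bounded and uniformly approximable by finite-dimensional subspaces, so it is compact. Only countably many states arise from the initial one. The union $K$ of all these sets and $\{0\}$ is therefore σ-compact.

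*Step 4: a branch.* Let $z\in C\setminus K$. If $\omega_C(z)=0$, any compact injective $L$ with $\|L\|\le1$ will do. Otherwise take positive rationals $r_k<\omega_C(z)$ tending to $\omega_C(z)$.

Suppose that $z$ fits a state of level $k$. We can choose parameters with $r=r_k$ such that $z\in Z$. Since $z\notin K$, there are arbitrarily large $m$ with $\operatorname{dist}(z,V_m)>m^{-1/2}$. By (3.8), $z$ fits a successor for one of these $m$.

We obtain a branch $(V^{(k)},L_k,c_k,\epsilon_k)$ of states that $z$ fits. By (3.6), the finite-rank operators $L_k$ converge in norm to a compact operator $L$, with $\|L\|\le1$ and
$$\|L-L_{k+1}\|\le4\epsilon_{k+1}=2\mu_k/k .$$
If $Lx=0$, then $\mu_k\|P_kx\|\le\|L_{k+1}x\|\le2\mu_k\|x\|/k$ for all $k$, so $x=0$. Thus $L$ is injective.

Since $\|L_kz-c_k\|\le\epsilon_k\|z\|$, we have $c_k\to Lz$. Together with (3.6), this shows that $(L,z)$ realizes every state of the branch. By (3.7), for each $k$ some output with $n\ge k$ satisfies $\|y_n-z\|>r_k-1/k$. ∎

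The next theorem treats self-mappings and weak convergence. The linear factor $R$ is included for use in Section 4.

**Theorem 3.4.** *Let $D\subset H$ be closed and convex with $0\in D$, and let $R:H\to H$ be linear with $\|R\|\le1$. Assume that*

(i) *for some $\delta>0$, every finite-dimensional subspace $V$ admits $\zeta\in D$ with $\|\zeta\|\le1$, $\|R\zeta\|\ge\delta$ and $\zeta,R\zeta\in V^\perp$;*

(ii) *there are $d_j\in D$ of constant nonzero norm with $d_j-Rd_j\to0$.*

*Then no finite method that measures $T$ converges strongly to a fixed point of $RT$ for every nonexpansive $T:H\to D$ with $F(RT)\neq\emptyset$. If $Rd=d$ for some nonzero $d\in D$, the same holds for weak convergence.*

*Proof.* Suppose that such a method exists. After halving and passing to a subsequence, assume $d_j\in\frac12D$, $\|d_j\|=\ell>0$ and $d_j\rightharpoonup d$. Then $Rd=d$. For the weak assertion, take $d_j=d\ne0$. Put $D_k=(1-2^{-k})D$.

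Before round $k$ we have a finite set $X$, a contraction $h:X\to D_k$, and $u\in(\frac12-2^{-k})D$ such that
$$\|h(x)-e\|<\|x-Re\|\qquad(x\in X,\ e\in\{u,u+d\}). \tag{3.9}$$
For $k=1$, take $X=\emptyset$ and $u=0$.

In even rounds put $a=u$. In odd rounds put $a=u+d_j$, with $j\ge k$ to be chosen. Since $\|Rd_j\|-\|d_j\|\to0$,
$$\|x-R(u+d_j)\|^2-\|h(x)-u-d_j\|^2\longrightarrow\|x-R(u+d)\|^2-\|h(x)-u-d\|^2 .$$
So (3.9) also holds for $e=a$, with a positive margin that is uniform for large $j$.

Take a small $\eta>0$ with $9\ell^2\eta<4^{-k-1}\delta^2$. Then take $j$ large enough that $\|d_j-Rd_j\|\le\ell\eta$. Define $T=h$ on $X$ and
$$T(Re)=a+(1-\eta)(Re-Ra)\qquad(e\in\{u,u+d,a\}).$$
These values satisfy
$$\|T(Re)-e\|=\|(I-R)(a-e)+\eta R(a-e)\|\le3\ell\eta. \tag{3.10}$$
By the uniform margin, $T$ is $(1-\eta)$-Lipschitz if $\eta$ is small enough. Extend it by Lemma 2.4 and follow it by $P_{D_k}$. The resulting contraction $T_k:H\to D_k$ agrees with $h$ on $X$, sends $Ra$ to $a$, and still satisfies the bound in (3.10). Convexity of the square gives
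$$\|T_kx-e\|^2\le\|x-Re\|^2+9\ell^2\eta\qquad(x\in H,\ e\in\{u,u+d\}). \tag{3.11}$$

The only fixed point of $RT_k$ is $Ra$. Run the method on $T_k$ until an output with $n_k\ge k$ satisfies $\|y_{n_k}-Ra\|\le1/k$. In the weak case require instead $|\langle y_{n_k}-Ra,d\rangle|\le1/k$.

Add the measurement points to $X$. Let $V$ be spanned by $X$, $Ru$, $d$, and all measurement vectors from this and earlier rounds. By (i), choose $\zeta_k\in2^{-k-1}D$ with
$$\zeta_k,R\zeta_k\perp V,\qquad \|\zeta_k\|\le2^{-k-1},\qquad \|R\zeta_k\|\ge2^{-k-1}\delta .$$
Replace $h$ by $T_k+\zeta_k$ on the enlarged set $X$, and replace $u$ by $u+\zeta_k$. No recorded answer changes. By (3.11), for the old $e\in\{u,u+d\}$ and $x\in X$,
$$\|T_kx-e\|^2<\|x-Re\|^2+\|R\zeta_k\|^2=\|x-R(e+\zeta_k)\|^2 .$$
This restores (3.9). Also $D_k+2^{-k-1}D=D_{k+1}$, so the range conditions are restored.

The shifts $\zeta_k$ are summable. Thus $u$ tends to some $u_\infty\in D$, and the values of $h$ converge on the union of the sets $X$. By (3.9), the limiting mapping remains nonexpansive after adding the assignment $Ru_\infty\mapsto u_\infty$. Extend it by Lemma 2.4 and follow it by $P_D$.

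The resulting $T$ has $Ru_\infty\in F(RT)$ and reproduces every output $y_{n_k}$. In the strong case, $\|y_{n_k}-Ru_\infty\|$ tends to $0$ for even $k$ and to $\ell$ for odd $k$. In the weak case, $\langle y_{n_k}-Ru_\infty,d\rangle$ has the two limits $0$ and $\ell^2$. Both contradict convergence. ∎

**Corollary 3.5.** *The following are equivalent.*

(a) *$C$ is boundedly compact.*

(b) *For some fixed dimensions $N_n$, algorithm (1.5) with $f=0$ converges strongly to the minimum norm solution of every problem on $C$.*

(c) *Some finite method converges weakly to a fixed point of every nonexpansive $S:C\to C$ with $F(S)\ne\emptyset$.*

(d) *Some finite method converges strongly to the solution of every quadratic problem on $C$.*

*Proof.* Assume (a). By Lemma 2.6(a), choose $N_n\ge n$ with $\|Q_{N_n}p\|\le\alpha_n^2(1+\|p\|)$ on $C$. Since $J$ takes values in $C$, we have $\theta_{N_n}\le(1+\|J0\|)\alpha_n^2$. Theorem 3.2 gives (b).

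Statement (b) implies (d), and it implies (c) on taking $A=0$ and $B=N_C$.

If (a) fails, Theorem 3.3 and Lemma 2.6(b) exclude (d). To exclude (c), apply Theorem 3.4 with $R=I$ and $D=C-c_0$, where $c_0$ comes from Lemma 2.6(c), and put $Sx=c_0+T(x-c_0)$. ∎

**Corollary 3.6.** *Consider fixed point problems on $C=H$, with $A=B=0$. For an arbitrary set $E\subset H$, the following are equivalent.*

(a) *$E$ is contained in a σ-compact set.*

(b) *For some fixed $N_n$, algorithm (1.5) with $f=0$ converges strongly to the minimum norm fixed point whenever this point lies in $E$, and whenever $S$ is a contraction.*

(c) *Some finite method converges weakly to the fixed point of every contraction, and has bounded outputs whenever $F(S)=\{z\}$ with $z\in E$.*

*Proof.* Theorem 3.2 and (3.2) show that (a) implies (b), which implies (c). Given (c), apply Theorem 3.3 to the method run on $Sx=x-L^*L(x-a)$. This mapping is a contraction when $L$ is invertible, so we obtain $E\subset K$. ∎

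For example, it is enough to know that the minimum norm solution in $L^2(0,1)$ has some positive Sobolev regularity. Knowing that a solution in $\ell^2$ belongs to $\ell^1$ is not enough, because the $\ell^1$ unit ball is not σ-compact in $\ell^2$ by Lemma 2.6(b).

**Corollary 3.7.** *Let $C$ be bounded and $K$ be σ-compact. There is a finite method that converges weakly to the solution $z$ of every quadratic problem on $C$, satisfies $\limsup\|y_n-z\|\le\omega_C(z)$, and converges strongly if $z\in K$.*

*Proof.* Apply Theorem 3.1 with (3.2), noting that $Az=0$. ∎

Thus, for bounded $C$, both the size of the exceptional set and the value $\omega_C(z)$ in Theorem 3.3 are exact.

**Remark 3.8.** Two successive limits always suffice. If $x_{t,N}$ is the fixed point of $W_{t,N}$ and $x_t$ is given by (1.2), then
$$\|x_{t,N}-x_t\|\le\frac{\|W_{t,N}x_t-x_t\|}{(1-\kappa)t}\longrightarrow0\qquad(N\to\infty),$$
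and $x_t\to\tilde x$ by [12, Theorem 3.1]. In the terminology of [4], the solvability complexity index for linear measurements is therefore exactly two when $C$ is not boundedly compact.

One limit suffices if norms of operator values can also be measured. Indeed, $\|Q_Ny\|^2=\|y\|^2-\|P_Ny\|^2$ then certifies every truncation error, so $x_t$ can be computed to any prescribed accuracy.

## 4. Applications

We begin with equilibrium problems, whose data are scalar by nature. Let $G:C\times C\to\mathbb R$ satisfy:

(E1) $G(x,x)=0$;

(E2) $G(x,y)+G(y,x)\le0$;

(E3) $G$ is Lipschitz continuous;

(E4) $G(x,\cdot)$ is convex.

Write $EP(G)=\{x\in C:G(x,y)\ge0\text{ for all }y\in C\}$. We use the following form of the resolvent existence theorem.

**Lemma 4.1** ([5]). *For each $r>0$ there is $x\in C$ with $G(x,y)+r^{-1}\langle x,y-x\rangle\ge0$ for all $y\in C$.*

**Theorem 4.2.** *Let $C$ be bounded. Consider deterministic methods that evaluate $G$ finitely many times before each output. One such method converges strongly to a point of $EP(G)$ for every $G$ satisfying (E1)–(E4) if and only if $C$ is compact. In that case the limit can be taken to have minimum norm.*

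*Proof.* For a quadratic problem $(L,a)$, take $G(x,y)=\langle Ax,y-x\rangle$. Each evaluation is one measurement, and $EP(G)=\{a\}$. Necessity follows from Corollary 3.5.

If $C$ is compact, choose finite $n^{-2}$-nets $F_n\subset C$. Let $x_n\in F_n$ maximize
$$\min_{y\in F_n}\big[G(x,y)+n^{-1}\langle x,y-x\rangle\big].$$
By Lemma 4.1 and (E3), there is a constant $M$ such that
$$G(x_n,y)+n^{-1}\langle x_n,y-x_n\rangle\ge-Mn^{-2}\qquad(y\in C).$$
So every cluster point $w$ lies in $EP(G)$. For $y\in EP(G)$, condition (E2) gives $G(x_n,y)\le0$, and hence $\langle w,y-w\rangle\ge0$. Thus $w$ is the unique element of least norm, and the whole sequence converges to it. ∎

Next we fix a linear operator $B$, known completely to the method, and let only $A$ vary.

**Theorem 4.3.** *Let $B$ be maximal monotone with linear graph. The following are equivalent.*

(a) *Some finite method converges strongly to a zero of $A+B$ for every $\alpha$-inverse strongly monotone $A:H\to H$ for which a zero exists.*

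(b) *Either $B$ has compact resolvents, or there is $c>0$ with $\|w\|\ge c\|x\|$ whenever $w\in Bx$.*

*Proof.* If $J$ is compact, then $\theta_N\le\|Q_NJ\|\to0$, and we choose $N_n\ge n$ with $\theta_{N_n}\le\alpha_n^2$. Under the second alternative, monotonicity gives $\|J\|\le(1+\lambda^2c^2)^{-1/2}<1$. In both cases Theorem 3.2, with $S=I$, gives (a).

Suppose that (b) fails. Use Theorem 3.4 with $D=H$, $R=J^B_{2\alpha}$ and $T=I-2\alpha A$. The admissible $A$ correspond exactly to the nonexpansive $T$, and $F(RT)=(A+B)^{-1}0$.

By the resolvent identity, $R$ is not compact. The norms of its restrictions to the spaces $(V+R^*V)^\perp$ are therefore bounded away from zero, which gives (i). There are also $w_j\in Bx_j$ with $\|x_j+2\alpha w_j\|=1$ and $w_j\to0$. The vectors $d_j=x_j+2\alpha w_j$ give (ii). Hence (a) fails. ∎

For instance, (b) holds for the negative Dirichlet Laplacian on a bounded domain or a strip. It fails on $\mathbb R^d$, and it fails even for the orthogonal projection onto a subspace of codimension one.

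Finally, suppose that all operators are given through their resolvents, for every positive parameter. Intersections and sums then behave differently.

**Theorem 4.4.** (a) *There is a finite method that converges strongly to the minimum norm common zero of any maximal monotone operators $B_1,\dots,B_m$ having a common zero.*

(b) *Let $Y\subset H$ be a closed subspace of infinite dimension and codimension. No finite method that measures the resolvents of $B$ converges weakly to a zero of $B+N_Y$ for every maximal monotone $B$ for which a zero exists.*

*Proof.* (a) Let $(w_j)$ be dense in $H$. At stage $n$, choose $(y_n,r_n)$ to minimize $r$ subject to $y\in\operatorname{span}\{w_1,\dots,w_n\}$, $\|y\|^2\le r$, and
$$\langle w_j,y\rangle\le\langle J_k^{B_i}w_j,w_j\rangle+r/4\qquad(i\le m;\ j,k\le n).$$
Let $z$ be the minimum norm common zero. For $p=J_k^{B_i}w$, monotonicity gives
$$\langle w,z-p\rangle\le\langle p,z-p\rangle\le\|z\|^2/4 .$$
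So the projection of $z$ onto the span, together with $r=\|z\|^2$, is feasible. Hence $\|y_n\|\le\|z\|$.

Let $y$ be a weak cluster point and put $Z_i=B_i^{-1}0$. Letting $k\to\infty$ and using density, we find
$$\langle w,y\rangle\le\langle w,P_{Z_i}w\rangle+\|z\|^2/4\qquad(w\in H).$$
If $y\notin Z_i$, a large multiple of a separating vector violates this inequality. Thus $y$ is a common zero, and $y=z$. Weak convergence and $\|y_n\|\le\|z\|$ give $y_n\to z$.

(b) Suppose that such a method exists, and fix a unit vector $d\in Y$. Before round $k$ we have finitely many queries $(x,\nu)$, where $\nu>0$ is the resolvent parameter. Each has an assigned value $p$, and we put $b=(x-p)/\nu$. We also have $u\in Y\cap d^\perp$ and $w\in Y^\perp$. These data satisfy
$$\langle p-p',b-b'\rangle>0\quad(p\ne p'),\qquad \langle p-e,b-w\rangle>0\quad(e\in\{u,u+d\}). \tag{4.1}$$
Initially there are no queries and $u=w=0$.

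Put $a=u$ in even rounds and $a=u+d$ in odd rounds. For sufficiently small $\eta\in(0,4^{-k})$, the pairs $(p,b)$ and $(e,w+\eta(e-a))$ form an $\eta$-strongly monotone set. Subtract $\eta I$, extend maximally, and add $\eta I$ back. This gives a maximal monotone, $\eta$-strongly monotone operator $B_k$, and $a$ is the only zero of $B_k+N_Y$. Every pair $(p,b)$ in its graph satisfies
$$\langle p-e,b-w\rangle\ge\eta\|p-e\|^2+\eta\langle p-e,e-a\rangle\ge-\eta/4. \tag{4.2}$$

Run the method on $B_k$ until $|\langle y_{n_k}-a,d\rangle|<\frac13$ for some $n_k\ge k$. Record the new queries and their resolvent values. Choose mutually orthogonal vectors $s\in Y$ and $r,r'\in Y^\perp$ of norm $2^{-k}$. Take them orthogonal to $u,w,d$, to all recorded $p,b$, and to all measurement vectors used so far.

For each recorded query with parameter $\nu$, shift $p$ and $b$, respectively, by
$$\frac{s-\nu r}{2}+\frac{\nu r'}{1+\nu}\qquad\text{and}\qquad\frac{r-s/\nu}{2}-\frac{r'}{1+\nu}.$$
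Also shift $u$ by $s$ and $w$ by $r$. This preserves $p+\nu b=x$ and all recorded answers. For two queries with parameters $\nu,\nu'$, the first inner product in (4.1) increases by
$$4^{-k}\Big(\frac1{1+\nu}-\frac1{1+\nu'}\Big)^2 .$$
The second increases by
$$4^{-k}\Big(\frac{\nu+1/\nu}{4}-\frac{\nu}{(1+\nu)^2}\Big)\ge4^{-k-1}.$$
Together with the strong monotonicity of $B_k$ and (4.2), this restores (4.1).

For each query the shifts are summable. The limiting pairs, together with $(u_\infty,w_\infty)$, form a monotone set. Let $B$ be a maximal monotone extension. Then $u_\infty$ is a zero of $B+N_Y$, and $B$ reproduces all the recorded runs. But $\langle y_{n_k},d\rangle$ is alternately below $\frac13$ and above $\frac23$, a contradiction. ∎
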